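# The Complexity of a Stable Trade-off between Payoff and Model Rewards in Fair Collaborative Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Parties that pool their data can be rewarded with money, with models, or, when their budgets are limited, with a mixture of the two. This paper asks when such rewards can be both fair and *stable*, meaning that no group profits from leaving to run a fair collaboration with its own data and money. For monotone submodular value functions, we show that a stable fair allocation exists for all budgets. It is given by a convex program when budgets are unlimited, and by a linear program when they are zero. Our main result is that the trade-off between these two cases is intractable: finding a stable fair allocation is PPAD-complete, even for $n$ parties that share one coverage value function and tolerate an additive error of $1/n$. We complement this with a polynomial-time scheme for arbitrary budgets under which no group can multiply the gains of all its members by more than $\lceil\log_2 n\rceil+1$.

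## 1 Introduction

Organizations with small or narrow datasets can train better *machine learning* (ML) models together. Each of them, called a *party*, expects a reward that reflects its contribution. Fair rewards alone do not hold a collaboration together, however. If some parties can do better by excluding the rest, they have a reason to leave. An allocation that gives no group such a reason is called *stable*, or in the *core*.

Earlier works fall into 2 groups according to whether money changes hands. In the first group, models are the only reward. Sim et al. [16] include stability among the incentives for model rewards. Bhaskara et al. [4] and Akrami et al. [2] prove existence results for stable exchanges in which every party receives as much value as it contributes. Akrami and Chaudhury [1] give an approximation scheme for submodular utilities and prove PPAD-hardness for supermodular ones. Song et al. [17] prove PPAD-hardness when sharing data is costly. Thus, the known obstacles are complementary data and sharing costs, while overlapping data is tractable.

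In the second group, parties also pay one another [13]. Nguyen, Low, and Jaillet [12] give every party a budget and let it trade its payoff against the quality of its model. Each party pays the others for improving its model according to their *conditional Shapley values*, and it may spend its revenue as well as its budget. Bhaskara et al. [4] also consider payments, for the purpose of maximizing welfare.

These works leave 2 gaps. **First**, the scheme of [12] is not stable. It can give nothing to two parties that would obtain the best model by leaving (Example 3.4). **Second**, the algorithms of [1, 2] rely on a fact that fails with money: a party that already has the best model a group can train cannot be attracted by that group. With money, the group can offer it a larger payoff.

In this work, we determine the complexity of stable fair allocation under budgets. In Sec. 3, we define the problem and prove that a solution always exists. We also observe that the case of zero budgets is a linear program.

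In Sec. 4, we solve the opposite case of unlimited budgets with a convex program. Under a connectivity condition, the program determines the payoffs uniquely.

In Sec. 5, we prove our main result: with general budgets, the problem is PPAD-complete. The hard instances have no complementary data and no sharing costs, and all parties have the same task. The difficulty comes from combining budget and revenue, since the problem is tractable if parties may spend only one of the two. We then give a polynomial-time scheme that is stable up to a logarithmic factor for all budgets.

## 2 Background

Let $\mathcal N\triangleq\{1,\dots,n\}$ be the set of parties. We write $i$ for the set $\{i\}$. The monetary value to party $i$ of the model trained on the data of a coalition $\mathcal C$ is $v_i(\mathcal C)\in[0,1]$. Each $v_i$ is monotone and submodular. Algorithms access it through a value oracle, and "polynomial" refers to $n$ and the bit lengths of values and budgets. The parties have a *common task* if $v_i=v$ for all $i$, as in [12].

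The standard example of overlapping data is a *coverage* function. Each party holds a set $\mathcal D_i$ of items, item $e$ has weight $m_e>0$, and $v(\mathcal C)$ is the total weight of $\bigcup_{i\in\mathcal C}\mathcal D_i$. Coverage functions are given explicitly.

The conditional Shapley value $\varphi_{j|i}(v)$ is the marginal contribution of party $j$, averaged over all orders of the parties that start with $i$ [12]. Party $i$ has a budget $b_i\ge0$. No model costs more than 1, so we take $b_i\le1$ and call a budget of 1 *unlimited*.

The scheme of [12] assigns to party $i$ the *adjusted value function*
$$v_i'=v_i(i)+\lambda_i\,(v_i-v_i(i)),\qquad\lambda_i\in[0,1].\tag{1}$$
Party $i$ receives a model of value $v_i'(\mathcal N)$ and pays $\varphi_{j|i}(v_i')$ to each party $j$. The factors $\lambda_i$ maximize the total payment subject to the budgets.

We use the polymatroid
$$\mathcal P_i\triangleq\Big\{x_i\in\mathbb R_{\ge0}^{\mathcal N\setminus i}:\ \sum_{j\in\mathcal C}x_{ij}\le g_i(\mathcal C)\ \ \forall\,\mathcal C\subseteq\mathcal N\setminus i\Big\},\qquad g_i(\mathcal C)\triangleq v_i(\mathcal C\cup i)-v_i(i).$$
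The greedy algorithm maximizes linear functions over $\mathcal P_i$ [6], and linear programs with such constraints are solvable in polynomial time [10].

## 3 Fair and Stable Allocations

We keep the payment rule of [12] but do not require the proportional form (1), which is incompatible with stability. A *fair allocation* of a coalition $\mathcal S$ assigns to each $i\in\mathcal S$ a monotone submodular function $v_i'$, defined on the subsets of $\mathcal S$ that contain $i$, with the following properties.

**Feasibility & individual rationality.** We have $v_i(i)\le v_i'(\mathcal C)\le v_i(\mathcal C)$ for all such subsets $\mathcal C$. Party $i$ receives a model of value $v_i'(\mathcal S)$.

**Shapley flows.** Party $i$ pays $x_{ij}=\varphi_{j|i}(v_i')$ to each $j\in\mathcal S\setminus i$.

**Budget constraint.** The cost $c_i(x)\triangleq\sum_jx_{ij}$ and the revenue $u_i(x)\triangleq\sum_jx_{ji}$ satisfy $c_i(x)\le b_i+u_i(x)$.

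When no coalition is named, we mean $\mathcal S=\mathcal N$. The model of party $i$ has value $v_i(i)+c_i(x)$ and its payoff is $u_i(x)-c_i(x)$. Their sum exceeds what the party obtains alone by exactly $u_i(x)$, which we therefore call its *gain*.

**Stability.** A fair allocation $x$ is *$\epsilon$-stable* if no nonempty coalition $\mathcal S$ has a fair allocation $y$ with $u_i(y)>u_i(x)+\epsilon$ for all $i\in\mathcal S$. It is *stable* if this holds for $\epsilon=0$. It is *stable up to a factor $\alpha$* if no such $y$ has $u_i(y)>\alpha\,u_i(x)$ for all $i\in\mathcal S$.

The following lemma, proven in App. A, lets us work with the flows alone.

**Lemma 3.1.** *The flows of the fair allocations of $\mathcal S$ are exactly the matrices $x$ supported on $\mathcal S\times\mathcal S$ such that $x_i\in\mathcal P_i$ and $c_i(x)\le b_i+u_i(x)$ for all $i$. For a coverage function, $x_i\in\mathcal P_i$ if and only if $x_i$ can be split by items so that, for each $e\notin\mathcal D_i$, party $i$ pays at most $m_e$ in total to the holders of $e$.*

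*Remark* 3.2. For coverage functions, these are exactly the expected Shapley flows obtained by training on random subsets of the parties' datasets. If $i$ is to pay $j$ an amount $x_{ije}$ for item $e$, use at most one copy of $e$, choosing that of $j$ with probability $x_{ije}/m_e$. The subsets used are disjoint, so their Shapley values are their weights. Conversely, any choice of subsets gives an admissible $v_i'$.

*Remark* 3.3. As in [4], a departing coalition must itself be fair. With money, this restriction is necessary. Suppose that two parties hold the same item of weight 1, and a third has no data and an unlimited budget. In every fair allocation, the third gains 0 and one of the others gains at most $1/2$. Both would profit from a private sale at price $3/4$.

**Example 3.4.** There are two items of weight $1/2$ and $n\ge3$ parties. Party 1 holds the first item, party 2 holds the second, and the others hold both. On their own, parties 1 and 2 gain $1/2$ each and need no money. Under (1), each of them sends only a $1/(n-1)$ share of its cost to the other, and the remaining parties buy nothing. Hence, the scheme of [12] gives each a gain of $1/(2(n-1))$ with unlimited budgets, and a gain of $0$ with zero budgets.

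Once (1) is dropped, stability can always be achieved, as proven in App. B.

**Theorem 3.5.** *For all budgets, a stable fair allocation exists.*

The proof does not use submodularity beyond Lemma 3.1. It also applies to arbitrary monotone value functions when fair allocations are lotteries over whole datasets with Shapley flows, as in [4].

Increasing flows lowers no gain, so it preserves each form of stability. We can therefore recover the efficiency goals of [12] in the following form (App. A).

**Lemma 3.6.** *Every fair allocation can be increased in polynomial time to a coordinatewise maximal one. In a maximal fair allocation, every party receives its best model or spends its whole budget, and some party receives its best model. If all budgets are zero, every maximal fair allocation is stable.*

The last statement adapts the acyclicity argument of [1, 2], and we include it only for comparison.

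## 4 Parties without Budget Constraints

With unlimited budgets, every party can afford its best model. What remains to be decided is who is paid for overlapping data. We attach a *price* $w_j>0$ to one unit of gain for party $j$, and let
$$h_i(w)\triangleq\max_{x_i\in\mathcal P_i}\sum_jw_jx_{ij}$$
be the largest value that party $i$ can bring to others as a customer. Suppose that
$$h_i(w)\le w_i\,u_i(x)\qquad\forall i\in\mathcal N.\tag{2}$$
Then every fair allocation $y$ of a coalition $\mathcal S$ satisfies
$$\sum_{i\in\mathcal S}w_iu_i(y)\le\sum_{i\in\mathcal S}h_i(w)\le\sum_{i\in\mathcal S}w_iu_i(x),$$
so $x$ is stable.

System (2) is convex in $x$ and $\log w$. This change of variables comes from Jain's program for linear exchange markets [11], which was found earlier by Nenakov and Primak. The prices play the role of Lindahl prices in networks of favors [8]. Let the *demand graph* have an arc $i\to j$ whenever $g_i(j)>0$. The next theorem is proven in App. C.

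**Theorem 4.1.** *Suppose that all budgets are unlimited.*

*(a) If $n\ge2$ and the demand graph is strongly connected, then (2) has a solution. Every solution is stable and gives each party its best model, and all solutions have the same payoffs.*

*(b) For any demand graph, an $\epsilon$-stable fair allocation that gives each party its best model can be computed in time polynomial in the input size and $\log(1/\epsilon)$.*

*Remark* 4.2. For a common additive value function, these payoffs coincide with those of [12]. The two schemes differ only when data overlap.

*Remark* 4.3. Suppose that parties could spend their budgets but not their revenues, so that the constraint is $c_i(x)\le b_i$. This only replaces $g_i$ with the submodular function $\min(g_i,b_i)$, so the same algorithm finds an $\epsilon$-stable allocation.

## 5 Parties with Budget Constraints

### 5.1 Hardness of the Trade-off

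Stability is tractable when parties spend only revenue (Lemma 3.6) or only budget (Remark 4.3). Our main theorem shows that it is intractable when they spend both.

**Theorem 5.1.** *Given a common coverage value function with $v(\mathcal N)=1$, budgets, and $\epsilon>0$ in binary, finding an $\epsilon$-stable fair allocation is PPAD-complete. It is PPAD-hard already for $\epsilon=1/n$.*

Membership, in the sense of a polynomial-time reduction to a PPAD problem, is proven in App. B. Hardness is proven in App. D. Since gains are at most $n$, we obtain the following.

**Corollary 5.2.** *Finding a fair allocation that is stable up to a factor $1+1/n^2$ is PPAD-hard. Hence, there is no fully polynomial approximation scheme unless all of PPAD is solvable in polynomial time.*

The reduction has 2 parts. **First**, we create many copies of each party, which forces every stable allocation to be approximately supported by prices. This is a quantitative version of the argument of Debreu and Scarf [5]. Tröbst and Vazirani [18] use copies in a similar way to prove hardness for matching markets.

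**Second**, we make the prices solve a threshold game [14]. The obstacle is the common task. Every party wants every item it lacks, and all parties buy in the same order of decreasing price. A party can be made to skip an item priced above its own by giving it a copy. Among the cheaper items, it can only buy a prefix. Thus, individual signals pass down the price order, but only prefix sums pass up.

We overcome this with *amplifiers*. An amplifier shifts the values of two adjacent items by nearly opposite amounts. A prefix that ends between the two items reveals the signal, and a longer prefix almost cancels it. Budgets let us choose where each prefix ends, so many signals can pass up the price order without interfering.

### 5.2 Stability up to a Logarithmic Factor

Our algorithm repeatedly satisfies groups that would leave, while limiting how often each party can take part. Given targets $t\ge0$, a *fractional objection* is a pair $(\beta,y)$ with $\beta\ge0$, $\beta\ne0$, and
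$$y_i\in\beta_i\mathcal P_i,\qquad c_i(y)\le\beta_ib_i+u_i(y),\qquad u_i(y)\ge\beta_it_i\qquad\forall i\in\mathcal N.\tag{3}$$
Here $\beta_i$ is a level of participation, as in Aubin's fuzzy coalitions [3]. For fixed targets, (3) is a linear system. Let $\ell\triangleq\lceil\log_2n\rceil$.

1. For each $i$, compute the largest gain $U_i$ of party $i$ in any fair allocation. Let $X$ be the average of these $n$ optimal allocations. Set the target $t_i=U_i/n$ and the quota $\kappa_i=1$. Call $i$ *active* while $t_i<U_i$.
2. While there is a fractional objection with $\beta$ supported on active parties, scale it so that $\beta\le\kappa$ with equality in some coordinate. Add $y$ to $X$ and subtract $\beta$ from $\kappa$. Whenever $\kappa_i=0$, double $t_i$ and reset $\kappa_i$ to 1.
3. Increase $X/(\ell+1)$ to a maximal fair allocation and return it.

**Theorem 5.3.** *For all monotone submodular value functions and all budgets, the algorithm runs in polynomial time and returns a maximal fair allocation that is stable up to a factor $\lceil\log_2n\rceil+1$.*

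The proof is in App. E. By Example 3.4, no finite factor holds for the scheme of [12].

*Remark* 5.4. Fair allocations form a convex set. Mixing the allocation of [12] with ours, with weights $1-\gamma$ and $\gamma$, gives every party at least a $1-\gamma$ fraction of its gain under [12]. The mixture is stable up to a factor $(\ell+1)/\gamma$.

## 6 Conclusion

Fair payoff and model rewards can be made stable for all budgets. Such rewards are efficiently computable when budgets are zero or unlimited. Finding them is PPAD-complete in general, even for one common coverage task, while stability up to a logarithmic factor remains tractable. We do not know whether a constant factor can be achieved in polynomial time, or whether the hardness persists when models must be trained on whole datasets. We have also assumed that data and budgets are reported truthfully.

## A Proofs of Lemmas 3.1 and 3.6

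**Lemma 3.1.** Fix an order of $\mathcal S$ that starts with $i$. The marginal contributions under $v_i'$ are nonnegative. By submodularity, their sum over any $\mathcal C\subseteq\mathcal S\setminus i$ is at most $v_i'(\mathcal C\cup i)-v_i'(i)\le g_i(\mathcal C)$. Averaging over the orders gives $x_i\in\mathcal P_i$. Conversely, given $x_i\in\mathcal P_i$, the function $v_i'(\mathcal C\cup i)=v_i(i)+\sum_{j\in\mathcal C}x_{ij}$ is admissible and has flows $x_i$.

For a coverage function, consider the transportation problem with supply $m_e$ at each item $e\notin\mathcal D_i$, demand $x_{ij}$ at each party $j$, and arcs from items to their holders. By the max-flow min-cut theorem, it is feasible exactly when the inequalities defining $\mathcal P_i$ hold. $\square$

**Lemma 3.6.** Maximizing the total flow over the fair allocations that dominate the given one is a linear program. Its solution is maximal.

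Let $x$ be maximal. Draw an arc $i\to j$ if $x_{ij}$ alone can be increased within $\mathcal P_i$. This graph is acyclic, since increasing all flows on a cycle equally changes no payoff.

Suppose that $i$ has no arc into a set $\mathcal C\subseteq\mathcal N\setminus i$. Then each member of $\mathcal C$ lies in a set whose constraint in $\mathcal P_i$ is tight. Unions of tight sets are tight, so $c_i(x)\ge g_i(\mathcal C)$.

In particular, a party with no outgoing arc has its best model, and such a party exists. A party with an outgoing arc has a tight budget constraint, by maximality. Finally, with zero budgets, revenue equals cost for each party in every fair allocation. Any coalition $\mathcal S$ has a member $i$ with no arc into $\mathcal S$. For each fair allocation $y$ of $\mathcal S$, this member has $u_i(y)=c_i(y)\le g_i(\mathcal S\setminus i)\le c_i(x)=u_i(x)$. $\square$

## B Proof of Theorem 3.5 and of Membership in PPAD

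Existence can also be derived from Scarf's theorem [15], which is used without money in [4]. We give a direct argument that yields membership as well.

Fix $0<\eta\le1/(4n)$, and let $\delta\triangleq\eta/2$ and $T\triangleq3n+2$. Consider a game with two players. The first chooses $(\beta,y)$ from the polytope
$$Z\triangleq\{(\beta,y):\beta\in[0,3]^n,\ y_i\in\beta_i\mathcal P_i,\ c_i(y)\le\beta_ib_i+u_i(y)\ \ \forall i\}$$
to maximize
$$\Psi\triangleq\eta\sum_i\beta_i-\sum_i\big((\beta_it_i-u_i(y))^+\big)^2.$$
The second chooses $t\in[0,T]^n$ to maximize $\sum_it_i(\beta_i-1)$. Each objective is continuous, and concave in the player's own choice, so an equilibrium exists by Kakutani's theorem. We show that if both players are within $\delta$ of a best response, then $x\triangleq y/(1+\delta)$ is fair and $3\sqrt{n\eta}$-stable.

Since $0\in Z$, we have $\Psi\ge-\delta$. Hence,
$$\beta_it_i-u_i(y)\le2\sqrt{n\eta}\le1.$$
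The condition on the second player gives
$$(T-t_i)(\beta_i-1)^++t_i(1-\beta_i)^+\le\delta.$$
If $\beta_i>1$, then $t_i\le u_i(y)+1\le T-1$, so $\beta_i\le1+\delta$. Thus, $x$ is fair. Since $u_i(x)\le n-1$, we also obtain
$$t_i\le\beta_it_i+\delta\le u_i(x)+n\delta+2\sqrt{n\eta}\le u_i(x)+3\sqrt{n\eta}.$$
Suppose that a coalition $\mathcal S$ has a fair allocation $y'$ with $u_i(y')\ge t_i$ for all $i\in\mathcal S$. Then $(\beta+\mathbf 1_{\mathcal S},y+y')$ lies in $Z$ and increases $\Psi$ by at least $\eta>\delta$, a contradiction. This proves the claim. As $\eta\to0$, any limit point of these allocations is stable, which proves Theorem 3.5.

For coverage functions, split the flows by items so that $Z$ has polynomially many inequalities. For $p=(\beta,y,t)$, let $V(p)$ consist of the gradients of the two objectives in their own variables. Let $\Pi(p)$ be the Euclidean projection of $p+V(p)$ onto $Z\times[0,T]^n$. The map $\Pi$ is computable in polynomial time and has a polynomially bounded Lipschitz constant. For such a self-map of an explicit polytope, finding $p$ with $\|\Pi(p)-p\|\le\delta'$ is in PPAD, with $\delta'$ given in binary [9].

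The optimality condition of the projection gives, for every feasible $p'$,
$$V(p)\cdot(p'-p)\le\delta'\big(\|V(p)\|+\|p'-\Pi(p)\|\big).$$
For $\delta'=\delta/\mathrm{poly}(n)$, concavity then puts both players within $\delta$ of a best response. Taking $\eta=\min(\epsilon,1)^2/(9n)$ proves membership. $\square$

## C Proof of Theorem 4.1

**(a)** Write $w_i=e^{z_i}$. On the nonempty convex set of pairs $(z,x)$ with $x_i\in\mathcal P_i$ and $u_i(x)>0$ for all $i$, define
$$\psi_i(z,x)\triangleq\log h_i(w)-z_i-\log u_i(x).$$
Each $\psi_i$ is convex, because $\log h_i$ is a maximum of log-sum-exp functions of $z$. System (2) says that $\max_i\psi_i\le0$.

Suppose that $\inf\max_i\psi_i=\gamma>0$. By convex separation, there is a probability vector $\beta$ with $\sum_i\beta_i\psi_i\ge\gamma$ everywhere. Let $\beta_i'\triangleq(1-\eta)\beta_i+\eta/n$ for a small $\eta>0$. Let $x$ maximize the Eisenberg–Gale objective $\sum_i\beta_i'\log u_i(x)$ [7], and set $w_i=\beta_i'/u_i(x)$. By first-order optimality, each $x_i$ attains $h_i(w)$. Hence, $\sum_ih_i(w)=\sum_iw_iu_i(x)=1$, and Jensen's inequality gives
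$$\sum_i\beta_i\psi_i=\sum_i\beta_i\log\frac{h_i(w)}{\beta_i'}\le\log\sum_i\frac{\beta_i}{\beta_i'}h_i(w)\le\log\frac1{1-\eta}.$$
This is less than $\gamma$ for small $\eta$, a contradiction. Thus, the infimum is at most 0.

Let $a$ be the least positive value of $g_i(j)$. Where $\max_i\psi_i\le\log2$, every arc $i\to j$ satisfies $aw_j\le h_i(w)\le2nw_i$. After normalizing $z_1=0$, strong connectivity gives
$$|z_i|\le n\log(2n/a).\tag{4}$$
Moreover, $u_i(x)\ge h_i(w)/(2w_i)$ is bounded away from 0 there. This sublevel set is therefore compact, and (2) has a solution.

Every solution satisfies
$$\sum_iw_iu_i(x)=\sum_i\sum_jw_jx_{ij}\le\sum_ih_i(w)\le\sum_iw_iu_i(x).$$
So all inequalities in (2) are tight and each $x_i$ attains $h_i(w)$. As $w>0$, this implies $c_i(x)=g_i(\mathcal N\setminus i)$, so party $i$ has its best model. If two solutions had different gains for some party $i$, their midpoint in $(z,x)$ would be a solution with $\psi_i<0$, by strict concavity of the logarithm. This contradicts tightness. Hence, the gains and the payoffs are unique.

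**(b)** Consider each strongly connected component with at least two parties as a separate instance. Minimize the convex function
$$\max_i\big(h_i(w)/w_i-u_i(x)\big)$$
over $z$ in the box (4) and $x_i\in\mathcal P_i$. By (a), the minimum is at most 0. The greedy algorithm evaluates this function and a subgradient to any required precision, and the logarithm of its Lipschitz constant is polynomially bounded. The ellipsoid method [10] therefore finds a feasible point of value at most $\epsilon$ in the stated time. Combine these flows, and increase them until every party has its best model.

Let $y$ be a fair allocation of a coalition $\mathcal S$. Among the components that meet $\mathcal S$, choose one, $\mathcal K$, with no arc entering from the others. Members of $\mathcal S\cap\mathcal K$ are paid only by one another. If $\mathcal K$ is a single party, that party gains nothing in $y$. Otherwise, with the prices and functions $h_i$ of $\mathcal K$,
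$$\sum_{i\in\mathcal S\cap\mathcal K}w_iu_i(y)\le\sum_{i\in\mathcal S\cap\mathcal K}h_i(w)\le\sum_{i\in\mathcal S\cap\mathcal K}w_i(u_i(x)+\epsilon).$$
Hence, $x$ is $\epsilon$-stable. $\square$

## D Proof of Hardness in Theorem 5.1

We use unnormalized weights. At the end, weights and budgets are divided by $v(\mathcal N)$.

### D.1 From Stability to Prices

A *type* $\tau$ consists of a nonempty dataset $\mathcal D_\tau$, a budget $b_\tau$, and a rational *mass* $\mu_\tau>0$. Let the integer $\Lambda\ge2$ bound the number of types, the total weight of the items, and all $\mu_\tau$ and $1/\mu_\tau$. For $\delta$ the reciprocal of a positive integer, put
$$Q\triangleq\Lambda^2/\delta,\qquad R\triangleq5\Lambda^5Q/\delta.$$
Create $n_\tau\triangleq\lceil R\mu_\tau\rceil$ parties of type $\tau$. Then $n/n_\tau\le2\Lambda^3$ and $v(\mathcal N)/n\le\delta/2$. So an allocation that is $1/n$-stable after normalization is $\delta/2$-stable before it.

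Fix a $\delta/2$-stable allocation, and split its flows by items using a maximum flow computation (Lemma 3.1). Let $x_{\tau e}$ and $\rho_{\tau e}$ be the average amounts that a party of type $\tau$ pays and receives for item $e$. We say that $\tau$ *buys* the amount $x_{\tau e}$ of $e$. Its average gain is $u_\tau\triangleq\sum_e\rho_{\tau e}\le2\Lambda^4$, and we call $b_\tau+u_\tau$ its *funds*.

Given prices $w_\tau\ge0$ for the types, define
$$\pi_e\triangleq\max_{\tau:\,e\in\mathcal D_\tau}w_\tau,\qquad E_\tau\triangleq\sum_e\pi_ex_{\tau e},$$
$$h_\tau(c)\triangleq\max\Big\{\sum_{e\notin\mathcal D_\tau}\pi_ea_e:\ 0\le a_e\le m_e,\ \sum_ea_e\le c\Big\}.$$

**Lemma D.1.** *There is a probability vector $w$ such that, for every $\tau$, the numbers $w_\tau u_\tau$, $\sum_e\pi_e\rho_{\tau e}$, $E_\tau$, and $h_\tau(b_\tau+u_\tau)$ differ by $O(\Lambda^3\delta)$.*

*Proof.* Let $Y_\tau$ be the polytope of payment vectors, indexed by the receiving type, that a party of type $\tau$ can make for items it lacks at a total cost of at most $b_\tau+u_\tau$. Then $h_\tau(b_\tau+u_\tau)=\max_{y\in Y_\tau}w\cdot y$. Let $Z$ be the convex hull of the sets $Y_\tau-(u_\tau+\delta)\mathbf 1_\tau$.

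Suppose that some point $\sum_\sigma\beta_\sigma\big(y^\sigma-(u_\sigma+\delta)\mathbf 1_\sigma\big)$ of $Z$ has all coordinates above $\delta$. The integers $k_\sigma\triangleq\lfloor Q\beta_\sigma\rfloor$ are not all zero, and for every $\tau$,
$$\sum_\sigma k_\sigma y^\sigma_\tau-k_\tau(u_\tau+\delta)\ge Q\delta-\Lambda^2=0.$$
By Markov's inequality, at least $n_\tau\delta/(2u_\tau+\delta)\ge Q$ parties of type $\tau$ have a gain below $u_\tau+\delta/2$. Select $k_\tau$ of them. Let each selected party of type $\sigma$ pay $y^\sigma$, dividing each payment equally among the selected parties of the receiving type and omitting it if there are none. A selected party of type $\tau$ receives at least $u_\tau+\delta$ and pays at most $b_\tau+u_\tau$. This contradicts $\delta/2$-stability.

By the minimax theorem, some probability vector $w$ therefore has $w\cdot z\le\delta$ for all $z\in Z$. For this $w$, the three quantities
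$$\sum_e(\pi_e-w_\tau)\rho_{\tau e},\qquad h_\tau(b_\tau+u_\tau)-E_\tau,\qquad w_\tau u_\tau+2\delta-h_\tau(b_\tau+u_\tau)$$
are nonnegative. Their sum over all parties is $2n\delta$, because the amounts paid and received for each item are equal. Hence, each is at most $2n\delta/n_\tau\le4\Lambda^3\delta$. $\square$

### D.2 The Instance

A *threshold game* consists of a directed graph on $\{1,\dots,k\}$ and a threshold $\vartheta\in(0,1)$. Let $\Gamma_j$ be the set of in-neighbors of $j$. For $f\in[0,1]^k$, write $F_j\triangleq\sum_{l\in\Gamma_j}f_l$. There is a constant $\epsilon_0>0$ for which it is PPAD-hard to find $f$ such that, for all $j$,
$$F_j>\vartheta+\epsilon_0\ \Rightarrow\ f_j\le\epsilon_0,\qquad F_j<\vartheta-\epsilon_0\ \Rightarrow\ f_j\ge1-\epsilon_0\tag{5}$$
[14, Theorem 4.7]. We may assume that every $\Gamma_j$ is nonempty. Otherwise, set $f_j=1$, set the out-neighbors of $j$ to 0, delete these vertices, and repeat.

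For a large integer constant $C$, let
$$M\triangleq Ck^4,\qquad s\triangleq\frac1{3k+2},\qquad\zeta\triangleq M^{-4},\qquad\xi\triangleq M^{-12},\qquad\theta\triangleq\frac{\vartheta M^{-11}}2.$$

**Items.** The items form a list with a top, a middle, and a bottom block:
$$P_1,\dots,P_k\ \big|\ H_0,B_1,G_1,\dots,B_k,G_k,B_{k+1}\ \big|\ H_1,J_1,\dots,H_k,J_k.$$
The $3k+2$ items other than the $P_j$ and $J_j$ receive the *reference prices* $\bar\pi_e=2,\,2-s,\,\dots,\,1+s$, in the order of the list. Set $\bar\pi_{J_j}\triangleq(1-\zeta)\bar\pi_{H_j}$. The weights are $m_{P_j}\triangleq1/(10M)$, $m_{G_j}\triangleq\xi/\bar\pi_{G_j}$, and 1 for all other items. The *reference value* of an item is $\bar q_e\triangleq m_e\bar\pi_e$. The top block's reference values, and hence its reference prices, are defined below.

**Constrained types.** Each vertex $j$ has three types of mass 1. Let $\mathcal L$ be the set of these $3k$ types. Each has a *home* item and a *reference purchase* $\bar x_\tau$.

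| Type | Holds | Home | Reference purchase |
|---|---|---|---|
| Reader $\mathsf r_j$ | $P_j$ | $P_j$ | All items through $H_j$, except $P_j$ |
| Gate $\mathsf g_j$ | $H_0$ and all $P_l$ with $l\ne j$ | $H_0$ | $P_j$ and all items from $B_1$ through $B_j$ |
| Amplifier $\mathsf a_j$ | All items through $H_j$, except $G_l$ for $l\in\Gamma_j$ | $H_j$ | $G_l$ for $l\in\Gamma_j$, and an amount $\bar z_j$ of $J_j$ |

Here $\bar z_j\triangleq|\Gamma_j|\xi/(\zeta\bar\pi_{H_j})$, and all other listed items are bought in full. Put
$$\bar c_\tau\triangleq\sum_e\bar x_{\tau e},\qquad\bar E_\tau\triangleq\sum_e\bar\pi_e\bar x_{\tau e},\qquad\bar D_e\triangleq M+\sum_{\tau\in\mathcal L}\frac{\bar x_{\tau e}}{m_e}.$$
Define $\bar q_{P_j}$ by the equations $(M+k)\bar q_{P_j}=\bar E_{\mathsf r_j}$. The right side is a positive number of size $O(k)$ plus $\sum_{l\ne j}\bar q_{P_l}$. So the system has a unique solution, which is positive and of size $O(k/M)$. Note that $\bar D_{P_j}=M+k$ and $\bar E_{\mathsf a_j}=|\Gamma_j|\xi/\zeta$.

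The budgets are
$$b_{\mathsf r_j}\triangleq\bar c_{\mathsf r_j}-\frac{M+k}{10M},\qquad b_{\mathsf g_j}\triangleq\bar c_{\mathsf g_j}-\frac{\bar E_{\mathsf g_j}}2+\theta,\qquad b_{\mathsf a_j}\triangleq\sum_{l\in\Gamma_j}m_{G_l}.$$
They satisfy $b_{\mathsf r_j}\ge3$ and $b_{\mathsf g_j}\ge(s-\bar q_{P_j})/2\ge s/4$.

**Owners.** Each item $e$ outside the top block has an *owner* type, which holds only $e$ and has the unlimited budget $v(\mathcal N)$. With $W\triangleq\sum_e\bar q_e=\Theta(k)$, its mass $\mu_e$ is defined by
$$\bar q_e\bar D_e=\mu_eW+\sum_{\tau\in\mathcal L\text{ with home }e}\bar E_\tau.\tag{6}$$
These masses are positive, since $\mu_eW\ge M-O(k^2)$ for items of weight 1 and $\mu_{G_j}W\ge\xi M$. Equation (6) also holds for $P_j$ with $\mu_{P_j}\triangleq0$. Summing it over all items gives $\sum_e\mu_e=M$.

We create parties as in App. D.1, with $\Lambda=M^{O(1)}$ and $\delta=M^{-C'}$ for a large integer constant $C'$. This takes polynomial time. From a $\delta/2$-stable allocation, we output
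$$f_j\triangleq x_{\mathsf g_jG_j}/m_{G_j}.$$

### D.3 Consequences of Stability

Take the prices of Lemma D.1, and let $q_e\triangleq m_e\pi_e$. Rescale $w$ and $\pi$ so that $\sum_eq_e=W$. The scaling factor is at most $M^{O(1)}$, because initially $\max_e\pi_e\ge1/\Lambda$.

We write $a\doteq a'$ if $|a-a'|\le M^{O(1)}\delta$. The exponent is an absolute constant: each such relation below follows from Lemma D.1 by a bounded number of sums over types or items and multiplications by factors of size $M^{O(1)}$. We choose $C'$ so that all these errors are below $M^{-20}$. Statements about purchases are meant up to $\doteq$. Constants in $O(\cdot)$ do not depend on $C$ or $C'$.

Lemma D.1 gives three facts.

**(i)** $\sum_e\pi_e\rho_{\tau e}\doteq E_\tau\doteq h_\tau(b_\tau+u_\tau)$.

**(ii)** If $\tau$ holds $e$ and $e'$, and $\pi_e\ge\pi_{e'}+M^{-5}$, then $\rho_{\tau e}\doteq0$. Indeed, $w_\tau\le\pi_{e'}$ and $(\pi_e-w_\tau)\rho_{\tau e}\doteq0$.

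**(iii)** Let $A$ be a set of items that $\tau$ lacks. Suppose that their prices exceed both 0 and the prices of all other items that $\tau$ lacks by at least $M^{-5}$. Then
$$\sum_{e\in A}x_{\tau e}\doteq\min\Big(\sum_{e\in A}m_e,\ b_\tau+u_\tau\Big).$$
Indeed, moving any shortfall into $A$ would increase $E_\tau$ by at least $M^{-5}$ per unit. In other words, types spend their funds in order of decreasing price.

For the owner of $e$, (i) gives $E_\tau\doteq W-q_e$. Valued at the prices $\pi$, it therefore pays $q_{e'}$ for every other item $e'$ and receives $W-q_e$. Now equate the values paid and received for an item, divide by $R$, and use $|n_\tau/R-\mu_\tau|\le1/R$. With $D_e\triangleq M+\sum_{\tau\in\mathcal L}x_{\tau e}/m_e\in[M,M+3k]$, we obtain
$$q_eD_e\doteq\mu_eW+\sum_{\tau\in\mathcal L}\pi_e\rho_{\tau e}.\tag{7}$$

### D.4 The Order of Prices and Purchases

**Coarse prices.** The sums over $\mathcal L$ in (6) and (7) are $O(k^2)$. Hence, $\pi_e=\bar\pi_e+O(k^2/M)$ for every item of weight 1. Since $G_j$ is nobody's home, these equations also give $\pi_{G_j}\ge\bar\pi_{G_j}-O(k/M)$. A reader can afford $H_0$, so $E_{\mathsf r_j}\ge1$. It holds only $P_j$, so (i) and (7) give $\pi_{P_j}\ge5$.

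Thus, the home of each constrained type is the cheapest item it holds, by a margin of at least $s/2$. By (i) and (ii), it earns only from its home $e$, and
$$\pi_eu_\tau\doteq E_\tau.\tag{8}$$
Now (7) gives $\pi_{G_j}=\bar\pi_{G_j}+O(k/M)$ and $q_{P_j}=O(k/M)$. So prices decrease along the list with gaps of at least $s/2$, except possibly inside the top block and inside the pairs $\{H_j,J_j\}$.

Let $\Delta$ denote an actual quantity minus its reference. Subtracting (6) from (7) gives
$$\bar D_e\,\Delta q_e\doteq\sum_{\tau\in\mathcal L\text{ with home }e}\Delta E_\tau-\pi_e\sum_{\tau\in\mathcal L}\Delta x_{\tau e}.\tag{9}$$
Let $\gamma$ be the largest $|\Delta q_e|$ in the middle block. So far, $\gamma=O(k^2/M)$.

**Gates.** Let $t_j\triangleq b_{\mathsf g_j}+u_{\mathsf g_j}-\bar c_{\mathsf g_j}$ be the excess of a gate's funds over its reference cost. Consider
$$\Phi_j(c)\triangleq h_{\mathsf g_j}(c)-\pi_{H_0}(c-b_{\mathsf g_j}).$$
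By (i) and (8), $\Phi_j(\bar c_{\mathsf g_j}+t_j)\doteq0$. For $c\ge m_{P_j}$, the slopes of $\Phi_j$ lie in $[-3,-s/2]$. Both the funds and the reference cost lie in this range. The most expensive $\bar c_{\mathsf g_j}$ units that the gate lacks are exactly its reference purchase. Using $\bar c_{\mathsf g_j}-b_{\mathsf g_j}=\bar E_{\mathsf g_j}/2-\theta$ and $\pi_{H_0}=2+\Delta q_{H_0}$, we find that for some $\kappa_j\in[s/2,3]$,
$$\kappa_jt_j\doteq\Phi_j(\bar c_{\mathsf g_j})=\Delta q_{P_j}+\vartheta M^{-11}+O(k\gamma).\tag{10}$$
Hence, $|t_j|=O(k^4/M)<1/2$. By (iii), the gate's purchase differs from its reference only on $B_j$, $G_j$, and $B_{j+1}$, and by at most $|t_j|$. Moreover,
$$t_j\le0\ \Rightarrow\ f_j\doteq0,\qquad t_j\ge\xi\ \Rightarrow\ f_j\doteq1.\tag{11}$$

**Readers.** The budget of any reader or gate exceeds the total weight of the top block. So $P_j$ is bought in full by the owners, the other readers, and $\mathsf g_j$, whose total mass is $M+k$. Only $\mathsf r_j$ earns from it. Hence, $u_{\mathsf r_j}\doteq(M+k)/(10M)$, and the reader's funds are $\doteq\bar c_{\mathsf r_j}$. It buys everything it lacks before $H_j$, one unit in total from $\{H_j,J_j\}$, and nothing later.

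**Amplifiers.** We show by induction on $j$ that $\pi_{H_j}-\pi_{J_j}\ge\zeta/2$ and that $\mathsf a_j$ buys nothing after $J_j$.

By the induction hypothesis, earlier amplifiers buy neither $H_j$ nor $J_j$. Later amplifiers hold both, and gates buy neither. The description of the readers therefore gives $D_{H_j}\le\bar D_{H_j}$ and $D_{J_j}\ge\bar D_{J_j}-\bar z_j$, up to $\doteq$. Both $\bar z_j$ and $\bar E_{\mathsf a_j}$ are $O(kM^{-8})$, and $J_j$ is nobody's home. Thus, (6) and (7) give
$$\pi_{H_j}\ge\bar\pi_{H_j}-O(kM^{-9}),\qquad\pi_{J_j}\le\bar\pi_{J_j}+O(kM^{-9}),$$
which proves the claimed gap.

Put $z_j\triangleq u_{\mathsf a_j}$ and $V_j\triangleq\sum_{l\in\Gamma_j}q_{G_l}=O(k\xi)$. The amplifier's budget pays exactly for these items $G_l$, and the next most expensive item it lacks is $J_j$. By (i) and (8),
$$\pi_{H_j}z_j\doteq h_{\mathsf a_j}(b_{\mathsf a_j}+z_j)\le V_j+\pi_{J_j}z_j.$$
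So $z_j=O(kM^{-8})<1$. By (iii), the amplifier buys these items $G_l$, an amount $z_j$ of $J_j$, and nothing else. This conclusion comes directly from (iii) at each $j$, so errors do not grow during the induction.

The gap also shows that each reader buys exactly its reference purchase. For the amplifiers, we have
$$E_{\mathsf a_j}\doteq\pi_{H_j}z_j\doteq V_j+\pi_{J_j}z_j.\tag{12}$$

### D.5 Recovering the Solution

We follow the output of the gates through the amplifiers and readers and back to the gates.

**From gates to amplifiers.** The only purchase of $G_l$ that differs from its reference is that of $\mathsf g_l$. By (9), $\bar D_{G_l}\Delta q_{G_l}\doteq-q_{G_l}f_l$. Summing over $l\in\Gamma_j$ gives
$$\Delta V_j=-M^{-13}\big(F_j+O(k^2/M)\big).$$
The quantities $z_j$, $\bar z_j$, $E_{\mathsf a_j}$, and $\bar E_{\mathsf a_j}$ are all $O(kM^{-8})$. By (9), the prices of $H_j$ and $J_j$ are within $O(kM^{-9})$ of their references. So $1-\pi_{J_j}/\pi_{H_j}=\zeta(1+O(kM^{-5}))$, and (12) gives $E_{\mathsf a_j}=V_j/\zeta+O(k^2M^{-13})$. Hence,
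$$\Delta E_{\mathsf a_j}=-M^{-9}\big(F_j+O(k^2/M)\big).$$
Equation (12) also gives
$$\pi_{J_j}\Delta z_j\doteq\Delta E_{\mathsf a_j}-\Delta V_j-\bar z_j\Delta\pi_{J_j}=\Delta E_{\mathsf a_j}+O(kM^{-13}).$$
Substituting into (9), we obtain the two nearly opposite shifts
$$\Delta q_{H_j}=-M^{-10}\big(F_j+O(k^2/M)\big),\qquad\Delta q_{J_j}=M^{-10}\big(F_j+O(k^2/M)\big).\tag{13}$$

**From amplifiers to readers.** Reader $\mathsf r_j$ buys both items of every earlier pair, whose shifts nearly cancel by (13). From its own pair, it buys only $H_j$. By (9),
$$(M+k)\Delta q_{P_j}\doteq\Delta E_{\mathsf r_j}=\sum_{l\ne j}\Delta q_{P_l}+O(k\gamma)-M^{-10}\big(F_j+O(k^3/M)\big).$$
Taking absolute values and maximizing over $j$ gives $\max_j|\Delta q_{P_j}|=O(kM^{-11}+k\gamma/M)$. Substituting this bound back gives
$$\Delta q_{P_j}=-M^{-11}\big(F_j+O(k^3/M)\big)+O(k\gamma/M).$$

**From readers to gates.** Equation (10) becomes
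$$\kappa_jt_j=M^{-11}\big(\vartheta-F_j+O(k^3/M)\big)+O(k\gamma).\tag{14}$$
It remains to bound $\gamma$. Let $T\triangleq\max_j|t_j|$. By (14), $T=O(k^2M^{-11}+k^2\gamma)$. By (8), $E_{\mathsf g_j}\doteq\pi_{H_0}(t_j+\bar E_{\mathsf g_j}/2-\theta)$, so $\Delta E_{\mathsf g_j}=O(T+M^{-11}+k\gamma)$. Applying (9) to the middle block gives
$$|\Delta q_{G_l}|=O(M^{-13}),\qquad|\Delta q_{B_l}|=O(T/M+M^{-20}),\qquad|\Delta q_{H_0}|=O\big(k(T+M^{-11}+k\gamma)/M\big).$$
Thus, $\gamma=O(k^3M^{-12}+k^3\gamma/M)$. For large $C$, this implies $\gamma=O(k^3M^{-12})$. Therefore,
$$\kappa_jt_j=M^{-11}\big(\vartheta-F_j+O(k^4/M)\big).$$

Choose $C$ so that the error term is at most $\epsilon_0/2$ and $M\ge6/\epsilon_0$. If $F_j>\vartheta+\epsilon_0$, then $t_j<0$. If $F_j<\vartheta-\epsilon_0$, then $t_j\ge\epsilon_0M^{-11}/6\ge\xi$. By (11), $f$ satisfies (5). This completes the proof of Theorem 5.1. $\square$

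## E Proof of Theorem 5.3

**Running time.** A party becomes inactive after at most $\ell$ doublings, and each round doubles some target. So there are at most $n\ell$ rounds. In each round, we find a vertex of the system (3) with the normalization $\sum_i\beta_i=1$ and with $\beta_i=0$ for inactive parties. This system depends only on the input and the targets, so the vertex has polynomial bit length.

In each round, some party with $\beta_i>0$ exhausts its quota, and its total participation so far is then an integer of size at most $\ell$. These equations form a nonsingular triangular linear system for the scaling factors of the rounds. By Cramer's rule, the factors also have polynomial bit length.

**Fairness.** The total participation of each party in Step 2 is at most $\ell$. Adding the initial allocation and using (3), we get $X_i\in(\ell+1)\mathcal P_i$ and $c_i(X)\le(\ell+1)b_i+u_i(X)$. By Lemma 3.1, $X/(\ell+1)$ is fair.

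**Stability.** The inequality $u_i(X)\ge(2-\kappa_i)t_i$ holds initially. Adding an objection preserves it, because $u_i(y)\ge\beta_it_i$. Doubling a target and resetting its quota leaves the right side unchanged. So the returned allocation $x$ satisfies $(\ell+1)u_i(x)\ge u_i(X)\ge t_i$ for all $i$.

Suppose that a coalition $\mathcal S$ has a fair allocation $y$ with $u_i(y)>(\ell+1)u_i(x)$ for all $i\in\mathcal S$. By Lemma 3.1, $y$ is also a fair allocation of $\mathcal N$. Hence, $t_i<u_i(y)\le U_i$, and every member of $\mathcal S$ is active. Then $(\mathbf 1_{\mathcal S},y)$ is a fractional objection supported on active parties, which contradicts the termination of Step 2. $\square$
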